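# Optimal Oracle Complexity of Stochastic Geodesically Convex Optimization with Increasing Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determined how curvature affects the stochastic first-order oracle (SFO) complexity of geodesically convex optimization. On a Hadamard manifold with curvature at least $-k^2$, the classical bounds contain a factor $\zeta(D)\asymp 1+kD$, where $D$ is the size of the domain. Zhang and Sra (2016) asked whether this factor can be improved under strong convexity. We proved that, at accuracy $\epsilon$, it can be replaced by $\zeta(\sqrt{2\epsilon/\mu})$, and that no algorithm does better with a stochastic oracle. For smooth objectives in the noise-dominated regime, the SFO complexity is
$$\Theta\Big(\frac{\sigma^2}{\mu\epsilon}\min\Big\{\frac L\mu,\zeta\big(\sqrt{2\epsilon/\mu}\big)\Big\}\Big)\quad\text{and}\quad\Theta\Big(\frac{\sigma^2D^2}{\epsilon^2}\min\Big\{\frac{LD^2}{\epsilon},\zeta(D)\Big\}\Big)$$
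with and without strong convexity, respectively. Riemannian stochastic gradient descent with a constant learning rate and an increasing batch size attains both. In particular, the best curvature-free complexity for smooth convex objectives is of order $\epsilon^{-3}$, whereas the Euclidean one is $\epsilon^{-2}$. Under a directional moment bound, we also determined the complexity on every individual Hadamard manifold.

**Keywords:** Batch Size; Geodesic Convexity; Lower Bound; Riemannian Stochastic Gradient Descent; Stochastic First-order Oracle Complexity

## 1. Introduction

| Study/Theorem | Objective | Batch Size | Learning Rate | SFO Complexity |
|---|---|---|---|---|
| Zhang and Sra (2016, Thm. 12) | SC | Constant | Decay | $O(\zeta(D)G^2/(\mu\epsilon))$ |
| Zhang and Sra (2016, Thm. 14) | Smooth, C | Constant | Constant | $O(\zeta(D)\sigma^2D^2/\epsilon^2)$ |
| Hamilton and Moitra (2021) | Smooth, SC | – | – | $\tilde\Omega(\zeta(D))$ |
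| Shu et al. (2025) | Smooth, SC | Constant | Decay | $O(1/\epsilon)$, curvature-free |
| Theorems 6, 11 | Smooth, SC | Exponential | Constant | $\Theta(\min\{L/\mu,\zeta(r_\epsilon)\}\,\sigma^2/(\mu\epsilon))$ |
| Theorems 7, 11 | Smooth, C | Polynomial | Constant | $\Theta(\min\{LD^2/\epsilon,\zeta(D)\}\,\sigma^2D^2/\epsilon^2)$ |
| Theorems 8, 11 | SC | Constant | Decay | $\Theta(\zeta(r_\epsilon)G^2/(\mu\epsilon))$ |
| Theorems 10, 13 | C, given manifold | – | – | $\Theta(H(D)s^2D^2/\epsilon^2)$ |
| Theorems 10, 13 | SC, given manifold | – | – | $\Theta(H(r_\epsilon)s^2/(\mu\epsilon))$ |

*Table 1: Oracle calls needed for $f(x)-f^\star\le\epsilon$ when noise dominates. C and SC mean geodesically convex and geodesically $\mu$-strongly convex, and $r_\epsilon:=\sqrt{2\epsilon/\mu}$. The constants $\sigma,G,s$ are defined in Assumption 3, and $H$ is the local entropy of Definition 9.*

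Riemannian stochastic gradient descent (RSGD) (Bonnabel, 2013) is a standard tool for problems such as averaging covariance matrices and robust scatter estimation, which are convex along geodesics. Zhang and Sra (2016) gave its first global rates for such problems, and all of them deteriorate with negative curvature. After their Theorem 12, they noted that the iterates approach the minimizer of a strongly convex function, so their curvature factor might be too pessimistic. They left a better dependence as an open problem. To our knowledge, the optimal dependence has remained unknown, for both smooth and nonsmooth objectives.

Oowada and Iiduka (2025) studied a different question, the stationarity of RSGD for nonconvex objectives. Their descent inequality contains no curvature term. They showed that an increasing batch size (BS) makes its noise terms summable without any decay of the learning rate (LR). We combined this mechanism with a distance potential adapted to the curvature, and we proved that the resulting bounds cannot be improved.

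### 1.1 Previous Results and Our Contributions

**Constraint:** Zhang and Sra (2016) assumed a bounded domain and a lower curvature bound. Durmus et al. (2021) treated unbounded domains by replacing the squared distance with a Huber-type function that has a bounded Hessian. Our potential follows their idea. We allowed any curvature bound $k$, including $k=\infty$ for smooth objectives.

**Learning rate and batch size:** Durmus et al. (2021) analyzed a constant LR. Tripuraneni et al. (2018) gave a local analysis of a decaying LR with averaging. In Euclidean space, growing batches go back at least to Friedlander and Schmidt (2012) and Byrd et al. (2012). We used the two growth laws considered by Oowada and Iiduka (2025): exponential growth under strong convexity and polynomial growth without it.

**Convergence rate:** The optimal Euclidean noise terms are $\sigma^2/(\mu\epsilon)$ and $\sigma^2D^2/\epsilon^2$ (Nemirovsky and Yudin, 1983; Ghadimi and Lan, 2012). The Polyak–Łojasiewicz argument (Karimi et al., 2016) gives the larger bound $L\sigma^2/(\mu^2\epsilon)$ and does not involve curvature. Shu et al. (2025) obtained a curvature-free $O(1/t)$ rate under strong convexity. They also reported an $\tilde O(t^{-1/2})$ rate for a modified method in the smooth convex case. Our lower bound shows that such a rate is impossible if $t$ counts calls to a general bounded-variance oracle and the constant depends only on $L,D,\sigma$.

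**Lower bound:** Hamilton and Moitra (2021) used the volume growth of the hyperbolic plane to show that $\tilde\Omega(\zeta(D))$ noisy queries are needed. Theirs is the closest argument to ours, but its bound does not grow as $\epsilon\to0$. Exact oracles were studied by Criscitiello and Boumal (2022, 2023). Recently, Criscitiello (2026) and Wu et al. (2026) obtained the tight dimension-independent bound for Lipschitz convex objectives with an exact oracle. These results do not determine the cost of noise. Our hard instances are smooth and two-dimensional, and our bounds cover randomized algorithms. We applied Fano's method in the manner of Raginsky and Rakhlin (2011) and Agarwal et al. (2012).

**Contributions:**

- We answered the question of Zhang and Sra. Their own iterates, suitably averaged, have expected error $O(G^2/(\mu T)+k^2G^4/(\mu^3T^2))$. Both terms are necessary with a stochastic oracle.
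- We found the optimal noise term for smooth objectives, up to absolute constants and for every curvature bound. RSGD with an increasing BS attains it.
- We showed that, under a directional moment bound, the complexity on any given Hadamard manifold is determined by a packing number at a single scale.

## 2. Preliminaries

Let $\mathcal M$ be a Hadamard manifold with distance $d$, closed balls $B(x,r)$, exponential map $\mathrm{Exp}$, and $\mathrm{Log}_x:=\mathrm{Exp}_x^{-1}$. Its sectional curvatures lie in $[-k^2,0]$, where $k=\infty$ means that no lower bound is assumed. We define
$$\zeta(r):=kr\coth(kr),\qquad \psi(r):=k^{-2}\log\cosh(kr).$$
For $k=0$, we set $\zeta=1$ and $\psi(r)=r^2/2$. For $k=\infty$, we set $\zeta=\infty$ and $\psi=0$. The function $\zeta$ is nondecreasing, and $\max\{1,kr\}\le\zeta(r)\le1+kr$.

We use the following standard facts (Bridson and Haefliger, 1999; Lee, 2018):

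- The map $\mathrm{Log}_x$ and the metric projection $P_X$ onto a closed convex set $X$ are $1$-Lipschitz.
- The distance between two geodesics is a convex function of time.
- The function $\frac12d(\cdot,z)^2$ is smooth and $1$-strongly convex, with gradient $-\mathrm{Log}_xz$ at $x$.
- For $\ell=d(\cdot,z)>0$, we have $\mathrm{Hess}\,\ell\le\frac{\zeta(\ell)}{\ell}(\langle\cdot,\cdot\rangle-d\ell^2)$.

We also use Corollary 8 of Zhang and Sra (2016): for $k<\infty$,
$$d(\mathrm{Exp}_xv,z)^2\le d(x,z)^2-2\langle v,\mathrm{Log}_xz\rangle+\zeta(d(x,z))\|v\|^2.\tag{1}$$

We minimize $f$ over a closed convex set $X\subset\mathcal M$, starting from $x_0\in X$.

**Assumption 1 (Geodesic Convexity)** *The function $f$ is $\mu$-strongly convex along unit-speed geodesics in $X$, where $\mu\ge0$. It attains its minimum $f^\star$ over $X$ at $x^\star$.*

Consequently, every subgradient $f'(x)$ satisfies
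$$-\langle f'(x),\mathrm{Log}_xx^\star\rangle\ge f(x)-f^\star+\tfrac\mu2d(x,x^\star)^2,\qquad f(x)-f^\star\ge\tfrac\mu2d(x,x^\star)^2.\tag{2}$$

**Assumption 2 (Smoothness)** *The function $f$ is differentiable on $\mathcal M$, and $x^\star$ minimizes it over $\mathcal M$. For all $x\in\mathcal M$ and $v\in T_x\mathcal M$,*
$$f(\mathrm{Exp}_xv)\le f(x)+\langle\mathrm{grad}f(x),v\rangle+\tfrac L2\|v\|^2.$$

Taking $v=-\mathrm{grad}f(x)/L$ gives
$$\|\mathrm{grad}f(x)\|^2\le2L(f(x)-f^\star).\tag{3}$$
When $\mu>0$, we assume $L\ge\mu$ and write $\kappa:=L/\mu$ and $r_\epsilon:=\sqrt{2\epsilon/\mu}$.

**Assumption 3 (Stochastic Oracle)** *A call at $x$ uses fresh randomness and returns $g\in T_x\mathcal M$ whose mean is a subgradient of $f$ at $x$. One of the following holds with a positive constant:*

*(I) $\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2$;*

*(II) $\mathbb E\|g\|^2\le G^2$;*

*(III) $\mathbb E\langle g,v\rangle^2\le s^2\|v\|^2$ for all $v\in T_x\mathcal M$.*

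**Definition 4 (SFO Complexity)** *For a class of problems, $\mathrm{SFO}_\epsilon$ is the least $n$ such that some randomized algorithm with at most $n$ calls returns $\hat x$ with $\mathbb P(f(\hat x)-f^\star\le\epsilon)\ge2/3$ on every problem in the class. The algorithm knows $\mathcal M$, $X$, $x_0$, and the constants of the class.*

Let $g_t$ be the average of $b_t$ calls at $x_t$. RSGD is the iteration
$$x_{t+1}=P_X(\mathrm{Exp}_{x_t}(-\eta_tg_t)).\tag{4}$$
We write $\delta_t:=f(x_t)-f^\star$, $d_t:=d(x_t,x^\star)$, and $\psi_t:=\psi(d_t)$. The symbol $\mathbb E_t$ denotes expectation given everything before $g_t$ is drawn. The *output with weights $w_t$* is an iterate $\hat x$ drawn independently with probabilities proportional to $w_t$. By Jensen's inequality, our bounds on $\mathbb Ef(\hat x)$ also hold for the weighted barycenter of the iterates.

## 3. Convergence Analysis

In the following lemma, the coefficient of the noise is free of curvature, in contrast to (1). All results of this section are proved in Appendix C.

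**Lemma 5 (Underlying Analysis)** *Under Assumptions 1 and 3, RSGD satisfies*
$$\boxed{\ \mathbb E_t\psi_{t+1}\le\psi_t-\eta_t\,\frac{\delta_t+\frac\mu2d_t^2}{\zeta(d_t)}+\frac{\eta_t^2}2\,\mathbb E_t\|g_t\|^2.\ }$$
*Moreover, $\psi(r)\le\min\{r^2/2,\ r^2/\zeta(r)\}$. If $k<\infty$, then $\zeta(r)\le1+k^2\psi(r)$.*

### 3.1 Case (i): Smooth and Strongly Convex; Exponential Growth BS

Here $\mu>0$, Assumptions 1 and 3(I) hold, and $d(x_0,x^\star)\le D$. We distinguish two settings.

- **(i-a)** $X=\mathcal M$ and Assumption 2 holds. We set $\eta:=1/L$ and $\Gamma_\epsilon:=\min\{\kappa,\zeta(r_\epsilon)\}$.
- **(i-b)** $X=B(x_0,D)$, $k<\infty$, and $f$ is differentiable and satisfies (3) on $X$. We set $\eta:=1/(2L\zeta(2D))$ and $\Gamma_\epsilon:=\zeta(r_\epsilon)$.

Setting (i-b) covers hyperbolic space, where a strongly convex function cannot be globally smooth. It applies, for example, if $x^\star$ is a global minimizer and $\|\mathrm{Hess}f\|\le L$ on $B(x^\star,4D)$. In both settings, we use $\eta_t=\eta$ and
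$$\text{Exponential Growth BS:}\quad b_t:=\lceil b\gamma^t\rceil,\qquad\gamma:=1+\frac{\mu\eta}4,\qquad b:=\frac{\eta^2\sigma^2}{D^2}.\tag{5}$$

**Theorem 6** *Let $\hat x$ be the output with weights $\gamma^{2t}$, $0\le t<T$. Then, for every $\epsilon>0$,*
$$\mathbb P(f(\hat x)-f^\star>\epsilon)\le\frac{12\,\Gamma_\epsilon D^2}{\eta\,\epsilon\,\gamma^T}.$$

The schedule does not depend on $\epsilon$. In (i-a), it does not depend on $k$ either.

### 3.2 Case (ii): Smooth and Convex; Polynomial Growth BS

Here $\mu=0$, $X=B(x_0,D)$, and Assumptions 1, 2, and 3(I) hold. Besides (4), we use a version of RSGD that projects in the tangent space:
$$x_{t+1}\in\operatorname*{argmin}_{y\in X}\|\mathrm{Log}_{x_t}y+\eta g_t\|,\tag{6}$$
with a measurable choice of minimizer. Martínez-Rubio and Pokutta (2023) used this step with exact gradients. It agrees with (4) whenever the unprojected step stays in $X$, and it needs no additional oracle calls.

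**Theorem 7** *(I) Let $k<\infty$ and $\bar\zeta:=\zeta(2D)$. Run (4) with $\eta=1/(2L\bar\zeta)$ and $b_t=\lceil\sigma^2(t+1)/(16\bar\zeta L^2D^2)\rceil$. The output with weights $t+1$, $0\le t<T$, satisfies*
$$\mathbb Ef(\hat x)-f^\star\le\frac{32\bar\zeta LD^2}{T+1}.$$
*(II) Let $k\le\infty$. Run (6) with $\eta=1/(2L)$ and $b_t=\lceil\sigma^2(t+2)^2/(8L^2D^2)\rceil$. Then, for $T\ge1$,*
$$\mathbb Ef(x_T)-f^\star\le\frac{20LD^2}{T+1}.$$

Part (I) recovers the complexity of Zhang and Sra (2016, Theorem 14) and is included for completeness. Part (II) is the better bound when the curvature is large.

### 3.3 Case (iii): Nonsmooth and Strongly Convex; Decaying LR

This is the setting of the open problem: $\mu>0$, $k<\infty$, and Assumptions 1 and 3(II) hold. The mean subgradient need not vanish near $x^\star$, so a larger BS cannot replace LR decay. We keep the choices of Zhang and Sra, namely $b_t=1$ and $\eta_t=2/(\mu(t+2))$.

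**Theorem 8** *The output with weights $t(t+1)$, $1\le t\le T$, satisfies*
$$\mathbb Ef(\hat x)-f^\star\le\frac{3G^2}{\mu(T+2)}+\frac{12k^2G^4}{\mu^3(T+1)(T+2)}.$$

The diameter no longer appears, and curvature enters only at order $T^{-2}$. Exact subgradients are a special case.

### 3.4 Case (iv): A Given Manifold; Exponentially Growing Stages

A curvature bound records only the worst tangent plane of $\mathcal M$. We now fix $\mathcal M$ and measure its geometry more precisely. Assumptions 1 and 3(III) hold, and $X=B(x_0,D)$ with an arbitrary center $x_0$.

**Definition 9 (Local Entropy)** *Let $N(x,r)$ be the largest size of a subset of $B(x,r)$ whose pairwise distances exceed $r/4$. We set $H(r):=\sup_{x\in\mathcal M}\log N(x,r)$.*

We assume that $H$ is finite. By volume comparison, this holds whenever $k<\infty$.

**Theorem 10** *(I) Let $Y\subset X$ be a closed convex set that contains $x^\star$ and lies in a ball of radius $\rho$. There is an algorithm that, given $Y$, makes $T$ calls and returns $\hat x\in Y$ with*
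$$\mathbb Ef(\hat x)-f^\star\le6s\rho\sqrt{H(\rho)/T}.$$
*(II) Let $\mu>0$ and $r_\epsilon<D\le s/(3\mu)$. Restarting this algorithm with exponentially growing stage lengths reaches accuracy $\epsilon$ with probability at least $2/3$ in $O(s^2H(r_\epsilon)/(\mu\epsilon))$ calls.*

This algorithm is not RSGD, and we do not claim that it is computationally efficient. It combines chained experts (Cesa-Bianchi and Lugosi, 1999), linearization at a barycenter (Hu et al., 2023), the quadratic factor of Catoni (2012), and restarts (Hazan and Kale, 2014).

## 4. SFO Complexity

The upper bounds below are calculated in Appendix A. The lower bounds are proved in Appendix B.

### 4.1 Worst Case under a Curvature Bound

**Theorem 11** *In each of the following classes, let $\mathcal M$ range over the Hadamard manifolds with curvature at least $-k^2$. There are absolute constants $c,C>0$ such that*
$$cS\le\mathrm{SFO}_\epsilon\le C(S+S_0),$$
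*where $S$ and $S_0$ are as follows.*

| Case | Range of $\epsilon$ | $S$ | $S_0$ |
|---|---|---|---|
| (i-a) | $\epsilon\le\mu D^2/128$ | $\frac{\sigma^2}{\mu\epsilon}\min\{\kappa,\zeta(r_\epsilon)\}$ | $\kappa\log\frac{LD^2}\epsilon$ |
| (i-b) | $\epsilon\le\mu D^2/128$ | $\frac{\sigma^2}{\mu\epsilon}\zeta(r_\epsilon)$ | $\kappa\zeta(D)\log\frac{\zeta(D)LD^2}\epsilon$ |
| (ii) | $\epsilon\le\min\{LD^2/128,\ \sigma^2/L\}$ | $\frac{\sigma^2D^2}{\epsilon^2}\min\{\frac{LD^2}\epsilon,\zeta(D)\}$ | $0$ |
| (iii) | $\epsilon\le G^2/(1152\mu)$ | $\frac{G^2}{\mu\epsilon}\zeta(r_\epsilon)$ | $0$ |

*The lower bounds hold in dimension two with Gaussian noise. In Cases (i-b) and (iii), they hold on the plane of constant curvature $-k^2$.*

Solving $S=n$ in Case (i-a) gives the error
$$\epsilon\asymp\frac{\sigma^2}{\mu n}\min\Big\{\kappa,\ 1+\frac{k^2\sigma^2}{\mu^2n}\Big\}.$$
Thus, the noise-dominated regime has up to three phases. The optimal error is first $\kappa$ times the Euclidean error, then falls like $n^{-2}$, and finally becomes Euclidean once $n\gtrsim k^2\sigma^2/\mu^2$. The same inversion in Case (iii) shows that both terms of Theorem 8 are necessary.

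**Why is an increasing BS optimal?** With schedule (5), almost all calls are made in the last $O(1/(\mu\eta))$ iterations. By then, the iterates are typically within $O(r_\epsilon)$ of $x^\star$, so only the curvature at that scale affects the cost. That remaining cost is unavoidable. A hyperbolic disc of radius $r$ contains $e^{\Omega(kr)}$ well-separated candidates for $x^\star$, while a noisy gradient reveals no more about them than it would in a flat disc.

The same instances show that geodesic convexity alone does not help in finding stationary points. For Euclidean convex functions, the corresponding noise term is only $\tilde O(\sigma^2/\epsilon^2)$ (Foster et al., 2019).

**Corollary 12** *Let $\epsilon^2\le L\Delta/32$. Consider $L$-smooth convex functions on Hadamard surfaces with $f(x_0)-f^\star\le\Delta$, under Assumption 3(I). Finding $\hat x$ with $\|\mathrm{grad}f(\hat x)\|\le\epsilon$ with probability $2/3$ requires $\Omega(L\Delta\sigma^2/\epsilon^4)$ calls in the worst case.*

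This matches the nonconvex $O(\epsilon^{-4})$ bound in Oowada and Iiduka (2025). They also state an $O(\epsilon^{-2})$ bound, whose derivation fixes the number of BS increases and needs $\epsilon$ to exceed a positive threshold. We do not use that bound.

### 4.2 Individual Manifolds

**Theorem 13** *Fix any Hadamard manifold with finite $H$. In Case (iv), the following hold with absolute constants:*
$$\mu=0,\quad\epsilon\le\frac{sD}{384}:\qquad\mathrm{SFO}_\epsilon=\Theta\Big(\frac{s^2D^2H(D)}{\epsilon^2}\Big),$$
$$0<\mu\le\frac s{3D},\quad\epsilon\le\frac{\mu D^2}{128}:\qquad\mathrm{SFO}_\epsilon=\Theta\Big(\frac{s^2H(r_\epsilon)}{\mu\epsilon}\Big).$$

**Proposition 14** *On the hyperbolic space of dimension $m\ge2$ and curvature $-k^2$, we have $H(r)\asymp m(1+kr)$. On the $p\times p$ positive definite matrices with the affine-invariant metric, where $p\ge2$, we have $H(r)\asymp p^2+p^{3/2}r$.*

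The proposition is proved in Appendix D. For positive definite matrices, Assumption 3(III) implies 3(II) with $G^2\asymp p^2s^2$, so Theorem 8 gives the factor $p^2(1+r_\epsilon)$. The true factor is smaller by up to $\sqrt p$.

**Remark 15** We do not claim that the noise-free terms $S_0$ are optimal. Our lower bounds concern the oracle of Assumption 3, whose versions (I) and (II) are those of Zhang and Sra (2016). They do not cover models in which a sample can be queried twice or in which every sampled loss is itself convex.

## 5. Conclusion

Under strong convexity, the cost of curvature in stochastic optimization is set by the target accuracy and not by the size of the domain. This resolves the question of Zhang and Sra. Smoothness caps the cost at $L/\mu$ with strong convexity and at $LD^2/\epsilon$ without it. In both smooth cases, Riemannian stochastic gradient descent with a constant learning rate and an increasing batch size has the optimal noise term. It remains open whether an efficient algorithm attains the rates of Theorem 13.

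## Appendix A. Calculation of SFO Complexity

We derive the upper bounds of Theorems 11 and 13. By Markov's inequality, an expected error of at most $\epsilon/3$ suffices.

**[Case (i)]** Let $A:=36\Gamma_\epsilon D^2/(\eta\epsilon)>1$, and let $T$ be the least integer with $\gamma^T\ge A$. Theorem 6 bounds the failure probability by $1/3$. Because $\gamma\le5/4$, we have $\gamma^T\le5A/4$ and $\log\gamma\ge\mu\eta/5$. Therefore,
$$\sum_{t<T}b_t\le T+\frac{b\gamma^T}{\gamma-1}\le1+\frac{5\log A}{\mu\eta}+\frac{180\,\Gamma_\epsilon\sigma^2}{\mu\epsilon}.$$
The last term is $180S$. Substituting either value of $\eta$ shows that the other terms are $O(S_0)$.

**[Case (ii)]** Theorem 7(I) with $T=\lceil96\bar\zeta LD^2/\epsilon\rceil$ uses
$$O\Big(T+\frac{\sigma^2T^2}{\bar\zeta L^2D^2}\Big)=O\Big(\frac{\bar\zeta LD^2}\epsilon+\frac{\bar\zeta\sigma^2D^2}{\epsilon^2}\Big)$$
calls, and $\bar\zeta\le2\zeta(D)$. Theorem 7(II) with $T=\lceil60LD^2/\epsilon\rceil$ uses
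$$O\Big(T+\frac{\sigma^2T^3}{L^2D^2}\Big)=O\Big(\frac{LD^2}\epsilon+\frac{L\sigma^2D^4}{\epsilon^3}\Big)$$
calls. In the stated range of $\epsilon$, the second term dominates in each bound. We run the cheaper method.

**[Case (iii)]** By Theorem 8, it suffices to take
$$T\ge\frac{18G^2}{\mu\epsilon}+\frac{9kG^2}{\mu^{3/2}\epsilon^{1/2}}.$$
The right-hand side is $O((1+kr_\epsilon)G^2/(\mu\epsilon))$.

**[Case (iv)]** For $\mu=0$, apply Theorem 10(I) with $Y=X$ and $\rho=D$. For $\mu>0$, apply Theorem 10(II).

## Appendix B. Hard Optimization Problems

**Lemma 16 (Location Lemma)** *Let $Z\subset\mathcal M$ consist of $N\ge4$ points whose pairwise distances exceed $r/4$. Let $(f_z)_{z\in Z}$ satisfy $\|\mathrm{grad}f_z(x)-\mathrm{grad}f_{z'}(x)\|\le\beta$ for all $x,z,z'$. Let the oracle return $\mathrm{grad}f_z(x)+\tau\xi$, where $\xi$ is standard Gaussian in $T_x\mathcal M$. Suppose that an algorithm with $n$ calls achieves $d(\hat x,z)\le r/8$ with probability at least $2/3$ for every $z$. Then*
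$$n\ge\frac{\tau^2\log N}{3\beta^2}.$$

**Proof** Draw $z$ uniformly from $Z$, and include the algorithm's random seed in the transcript. Given the past, the laws of the next response under $z$ and $z'$ are Gaussians with Kullback–Leibler divergence at most $\beta^2/(2\tau^2)$. By the chain rule and convexity of the divergence, the mutual information between $z$ and the transcript is at most $n\beta^2/(2\tau^2)$.

At most one point of $Z$ lies within $r/8$ of $\hat x$. Hence, $z$ can be identified with probability at least $2/3$, and Fano's inequality gives
$$\frac{n\beta^2}{2\tau^2}\ge\frac23\log N-\log2\ge\frac16\log N.\qquad\blacksquare$$

We apply the lemma to a set $Z\subset B(x_0,r)$ of size $N(x_0,r)$ and to
$$f_z:=\tfrac\lambda2d(\cdot,z)^2.$$
Since $\mathrm{Log}_x$ is $1$-Lipschitz, we may take $\beta=2\lambda r$, regardless of the curvature. If $\lambda r^2=128\epsilon$, then $f_z(\hat x)\le\epsilon$ is equivalent to $d(\hat x,z)\le r/8$. Thus, reaching accuracy $\epsilon$ requires
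$$n\ge\frac{\tau^2\log N(x_0,r)}{1536\,\lambda\epsilon},\qquad\lambda r^2=128\epsilon.\tag{7}$$

For Cases (i-a) and (ii), the functions $f_z$ must be globally smooth. We arrange this by making the surface flat outside a disc.

**Proposition 17** *For all $q\ge0$ and $r>0$, there is a Hadamard surface with curvature in $[-q^2,0]$ and a point $x_0$ such that*

*(I) $N(x_0,r)\ge16$ and $\log N(x_0,r)\ge(1+qr)/2$;*

*(II) $\mathrm{Hess}\frac12d(\cdot,z)^2\le1+3qr$ everywhere, for every $z\in B(x_0,r)$.*

*Part (I) also holds on the plane of constant curvature $-q^2$.*

**Proof** For $q=0$, take the Euclidean plane, where comparing areas gives $N\ge16$. For $q>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,r]$ and $0$ on $[2r,\infty)$. Let $w''=q^2\chi w$ with $w(0)=0$ and $w'(0)=1$. Equip $\mathbb R^2$ with the polar metric $d\rho^2+w(\rho)^2d\theta^2$, and let $x_0$ be the origin.

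This metric is smooth and complete, with curvature $K=-q^2\chi(\rho)$. The ball $B(x_0,r)$ is convex and isometric to a disc of radius $r$ in the plane of curvature $-q^2$.

(I) The balls of radius $r/4$ around a maximal separated set cover this disc. Comparing hyperbolic areas gives
$$N(x_0,r)\ge\frac{\sinh^2(qr/2)}{\sinh^2(qr/8)}=16\cosh^2\frac{qr}4\cosh^2\frac{qr}8\ge\max\{16,e^{3qr/4}\}.$$
The claim follows from the first entry of the maximum if $qr\le2$ and from the second otherwise.

(II) Along a unit-speed geodesic from $z$, let $J''=-KJ$ with $J(0)=0$ and $J'(0)=1$. At distance $\ell$, the Hessian has eigenvalues $1$ and $\ell J'(\ell)/J(\ell)$. For $\ell\le3r$, Hessian comparison bounds the latter by $1+3qr$. For $\ell\ge3r$, the geodesic is at distance at least $2r$ from $x_0$, so $J$ is affine there. Hence,
$$\frac{J(\ell)}{J'(\ell)}=\frac{J(3r)}{J'(3r)}+\ell-3r\ge\frac{3r}{1+3qr}+\ell-3r\ge\frac\ell{1+3qr}.\qquad\blacksquare$$

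### B.1 Lower Bounds in Theorem 11

**[Cases (i-a) and (ii)]** Given $0<\lambda\le L$ and $r>0$, use the surface of Proposition 17 with
$$q:=\min\Big\{k,\ \frac{L/\lambda-1}{3r}\Big\}.$$
Each $f_z$ is $\lambda$-strongly convex and $L$-smooth on the whole surface. Moreover, $1+qr\ge\frac13\min\{\zeta(r),L/\lambda\}$. With $\tau^2=\sigma^2/2$, the oracle has variance $\sigma^2$, and (7) becomes
$$n\ge\frac{\sigma^2}{18432\,\lambda\epsilon}\min\Big\{\zeta(r),\frac L\lambda\Big\}.\tag{8}$$
For (i-a), take $\lambda=\mu$ and $r=8r_\epsilon\le D$. For (ii), take $r=D$ and $\lambda=128\epsilon/D^2\le L$.

**[Cases (i-b) and (iii)]** Use the plane of curvature $-k^2$ with $\lambda=\mu$ and $r=8r_\epsilon$. Proposition 17(I) gives $\log N(x_0,r)\ge\zeta(r_\epsilon)/2$.

For (i-b), the identity $\|\mathrm{grad}f_z\|^2=2\mu f_z$ implies (3), and we take $\tau^2=\sigma^2/2$. For (iii), take $X=B(x_0,r)$ and $\tau^2=G^2/4$. The range of $\epsilon$ gives $\mu r\le G/3$, so $\mathbb E\|g\|^2\le4\mu^2r^2+G^2/2\le G^2$ on $X$. In both cases, (7) gives the claim. ∎

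### B.2 Proof of Corollary 12

Take $\lambda=32\epsilon^2/\Delta\le L$ and $r=\Delta/(4\epsilon)$ in the first construction above, with $k=\infty$. Then $f_z(x_0)\le\lambda r^2/2=\Delta$. The condition $\|\mathrm{grad}f_z(\hat x)\|\le\epsilon$ means $d(\hat x,z)\le r/8$, that is, $f_z(\hat x)\le\Delta/64$. Applying (8) at accuracy $\Delta/64$ gives
$$n=\Omega\Big(\frac{\sigma^2L}{\lambda^2\Delta}\Big)=\Omega\Big(\frac{L\Delta\sigma^2}{\epsilon^4}\Big).\qquad\blacksquare$$

### B.3 Lower Bounds in Theorem 13

For $\mu=0$, take $r=D$ and $\lambda=128\epsilon/D^2$. For $\mu>0$, take $r=8r_\epsilon\le D$ and $\lambda=\mu$. In both cases, $\lambda D\le s/3$.

Choose $x_0$ with $\log N(x_0,r)=H(r)$, which is possible because $N$ is bounded and integer-valued. Lemma 18(I) in Appendix D gives $N(x_0,r)\ge4$. With $\tau^2=s^2/2$, every unit vector $v$ at a point of $X$ satisfies
$$\mathbb E\langle g,v\rangle^2\le4\lambda^2D^2+s^2/2\le s^2.$$
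Now apply (7). For $\mu>0$, also use $H(8r_\epsilon)\ge H(r_\epsilon)$ from Lemma 18(II). ∎

## Appendix C. Proofs of the Lemma and Theorems in Section 3

### C.1 Proof of Lemma 5

All applicable claims are trivial for $k=\infty$, so let $k<\infty$. We have $\psi'(r)=r/\zeta(r)$ and $0<\psi''\le1$. Together with $\psi(0)=\psi'(0)=0$, these give $\psi(r)\le r^2/2$ and $\psi(r)\le r\psi'(r)=r^2/\zeta(r)$.

The function $1+\log\cosh u-u\coth u$ tends to $0$ as $u\downarrow0$. Its derivative is $(u-\tanh u)/\sinh^2u\ge0$. This proves $\zeta\le1+k^2\psi$.

Let $\ell:=d(\cdot,x^\star)$ and $\Psi:=\psi\circ\ell$. Since $\psi$ is even and analytic, $\Psi$ is a smooth function of $\ell^2$ and hence is smooth. Its gradient is $-\mathrm{Log}_xx^\star/\zeta(\ell)$. Hessian comparison gives
$$\mathrm{Hess}\,\Psi=\psi''(\ell)\,d\ell^2+\psi'(\ell)\,\mathrm{Hess}\,\ell\le d\ell^2+(\langle\cdot,\cdot\rangle-d\ell^2)=\langle\cdot,\cdot\rangle,$$
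and this extends to $x^\star$ by continuity. The projection $P_X$ does not increase $\Psi$. Taylor's formula along the step therefore yields
$$\psi_{t+1}\le\psi_t+\frac{\eta_t\langle g_t,\mathrm{Log}_{x_t}x^\star\rangle}{\zeta(d_t)}+\frac{\eta_t^2}2\|g_t\|^2.$$
Take $\mathbb E_t$ and apply (2). ∎

### C.2 Proof of Theorem 6

Let $\phi_0(\delta):=\delta/\zeta(\sqrt{2\delta/\mu})$. It equals $\frac\mu2r\psi'(r)$ at $r=\sqrt{2\delta/\mu}$, so it is nondecreasing. By (2), $\delta_t/\zeta(d_t)\ge\phi_0(\delta_t)$. Lemma 5 then gives
$$\mathbb E_t\psi_{t+1}\le\Big(1-\frac{\mu\eta}2\Big)\psi_t-\frac{\eta\delta_t}{\zeta(d_t)}+\frac{\eta^2}2\Big(\|\mathrm{grad}f(x_t)\|^2+\frac{\sigma^2}{b_t}\Big).\tag{9}$$
In each setting, we find $V_t\ge0$ and a nondecreasing $\phi\ge0$ with $\phi(\epsilon)\ge\epsilon/\Gamma_\epsilon$ such that
$$\mathbb E_tV_{t+1}\le\Big(1-\frac{\mu\eta}2\Big)V_t-\phi(\delta_t)+\frac{5\eta\sigma^2}{2b_t},\qquad V_0\le\frac{5D^2}{2\eta}.\tag{10}$$

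**[Setting (i-a)]** Assumption 2 with $v=-g_t/L$ gives the descent inequality used by Oowada and Iiduka (2025):
$$\mathbb E_t\delta_{t+1}\le\delta_t-\frac{\|\mathrm{grad}f(x_t)\|^2}{2L}+\frac{\sigma^2}{2Lb_t}.$$
Set $V_t:=L\psi_t+4\delta_t$. Adding four times this inequality to $L$ times (9), we obtain
$$\mathbb E_tV_{t+1}\le V_t-\frac\mu2\psi_t-\phi_0(\delta_t)-\frac{3\|\mathrm{grad}f(x_t)\|^2}{2L}+\frac{5\sigma^2}{2Lb_t}.$$
By (2),
$$\delta_t\le\|\mathrm{grad}f(x_t)\|d_t-\frac\mu2d_t^2\le\frac{\|\mathrm{grad}f(x_t)\|^2}{2\mu},$$
so the gradient term is at most $-3\delta_t/\kappa$. Also, $\frac{\mu\eta}2V_t=\frac\mu2\psi_t+2\delta_t/\kappa$. The recursion in (10) follows with $\phi(\delta):=\phi_0(\delta)+\delta/\kappa$. The bound on $V_0$ follows from $\psi_0\le D^2/2$ and $\delta_0\le LD^2/2$.

**[Setting (i-b)]** By (3) and $d_t\le2D$,
$$\frac{\eta^2}2\|\mathrm{grad}f(x_t)\|^2\le\eta^2L\delta_t\le\frac{\eta\delta_t}{2\zeta(d_t)}.$$
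Multiplying (9) by $2/\eta$ gives (10) with $V_t:=2\psi_t/\eta$ and $\phi:=\phi_0$.

**[Summation]** For $a:=\mu\eta/4$, we have $(1+a)^2(1-2a)\le1$, so $1-\mu\eta/2\le\gamma^{-2}$. From (5), $\eta\sigma^2/b_t\le D^2\gamma^{-t}/\eta$. Hence, (10) implies
$$\gamma^{2t}\,\mathbb E\phi(\delta_t)\le\gamma^{2t-2}\,\mathbb EV_t-\gamma^{2t}\,\mathbb EV_{t+1}+\frac{5D^2}{2\eta}\gamma^t.$$
We sum over $t<T$ and use $\sum_{t<T}\gamma^t\ge1$ to absorb $V_0$. This yields
$$\mathbb E\phi(f(\hat x)-f^\star)\le\frac{5D^2}\eta\,\frac{\sum_{t<T}\gamma^t}{\sum_{t<T}\gamma^{2t}}=\frac{5D^2}\eta\,\frac{\gamma+1}{\gamma^T+1}\le\frac{12D^2}{\eta\gamma^T}.$$
Markov's inequality and $\phi(\epsilon)\ge\epsilon/\Gamma_\epsilon$ complete the proof. ∎

### C.3 Proof of Theorem 7

**[Part (I)]** By (1), (2), and (3),
$$\mathbb E_td_{t+1}^2\le d_t^2-2\eta\delta_t+\bar\zeta\eta^2\Big(2L\delta_t+\frac{\sigma^2}{b_t}\Big)\le d_t^2-\eta\delta_t+\frac{4D^2}{t+1}.$$
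We have $\sum_{t<T}(t+1)(d_t^2-d_{t+1}^2)\le\sum_{t<T}d_t^2\le4D^2T$. Therefore, $\sum_{t<T}(t+1)\mathbb E\delta_t\le8D^2T/\eta$. Dividing by $T(T+1)/2$ gives the claim.

**[Part (II)]** Let $v_t:=\mathrm{Log}_{x_t}x_{t+1}$ and $e_t:=g_t-\mathrm{grad}f(x_t)$. Assumption 2 and Young's inequality give
$$\delta_{t+1}\le\delta_t+\langle g_t,v_t\rangle+L\|v_t\|^2+\frac{\|e_t\|^2}{2L}.$$
By (6), $v_t$ minimizes $\langle g_t,v\rangle+L\|v\|^2$ over $\mathrm{Log}_{x_t}X$. Since $X$ is convex, this set contains $\frac2{t+2}\mathrm{Log}_{x_t}x^\star$, which does not depend on $g_t$. We substitute this vector for $v_t$ and take $\mathbb E_t$:
$$\mathbb E_t\delta_{t+1}\le\frac t{t+2}\delta_t+\frac{16LD^2}{(t+2)^2}+\frac{\sigma^2}{2Lb_t}\le\frac t{t+2}\delta_t+\frac{20LD^2}{(t+2)^2}.$$
This recursion is familiar from the stochastic Frank–Wolfe method (Hazan and Luo, 2016). Multiplying by $(t+1)(t+2)$ and summing gives $T(T+1)\mathbb E\delta_T\le20LD^2T$. ∎

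### C.4 Proof of Theorem 8

**[Expected Curvature Factor]** By (2) and Lemma 5, $(\delta_t+\frac\mu2d_t^2)/\zeta(d_t)\ge\mu d_t^2/\zeta(d_t)\ge\mu\psi_t$. Hence,
$$\mathbb E\psi_{t+1}\le\frac t{t+2}\mathbb E\psi_t+\frac{2G^2}{\mu^2(t+2)^2}.$$
Multiplying by $(t+1)(t+2)$ and summing gives $\mathbb E\psi_t\le2G^2/(\mu^2(t+1))$ for $t\ge1$. The last claim of Lemma 5 yields
$$\mathbb E\zeta(d_t)\le1+\frac{2k^2G^2}{\mu^2(t+1)}.\tag{11}$$

**[Objective Function Value]** The factor $\zeta(d_t)$ is determined before $g_t$ is drawn, and $\mathbb E_t\|g_t\|^2\le G^2$. Thus, (1) and (2) give
$$\delta_t+\frac\mu2d_t^2\le\frac{\mu(t+2)}4\big(d_t^2-\mathbb E_td_{t+1}^2\big)+\frac{G^2\zeta(d_t)}{\mu(t+2)}.$$
By (2), the left-hand side is at least $\frac12\delta_t+\frac{3\mu}4d_t^2$. Therefore,
$$\frac12\mathbb E\delta_t\le\frac\mu4\big((t-1)\mathbb Ed_t^2-(t+2)\mathbb Ed_{t+1}^2\big)+\frac{G^2\,\mathbb E\zeta(d_t)}{\mu(t+2)}.$$
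Multiply by $t(t+1)$ and sum over $1\le t\le T$. The distance terms telescope to a nonpositive number. With (11), we obtain
$$\frac12\sum_{t=1}^Tt(t+1)\mathbb E\delta_t\le\frac{G^2}\mu\Big(\frac{T(T+1)}2+\frac{2k^2G^2T}{\mu^2}\Big).$$
The claim follows from $\sum_{t=1}^Tt(t+1)=T(T+1)(T+2)/3$. ∎

### C.5 Proof of Theorem 10

We use Lemma 18, which is proved independently in Appendix D.

**[Algorithm]** Write $H:=H(\rho)$ and $\rho_j:=4^{-j}\rho$. Choose an integer $J\ge1$ with $4^{-J}\le\frac13\sqrt{H/T}$.

We build a tree of nested partitions of $Y$. The root is $Y$, and each cell at depth $j$ lies in a ball of radius $\rho_j$. A maximal separated set covers that ball by at most $e^{H(\rho_j)}\le e^H$ balls of radius $\rho_{j+1}$. These split the cell into at most $e^H$ disjoint nonempty children. We stop at depth $J$ and choose one representative point in each leaf.

Every cell starts with weight $1$. At time $t$, let $p_t(A')$ be the weight of $A'$ divided by the total weight of the children of its parent. Descending from the root with these probabilities defines a distribution $\pi_t$ on the representatives. We query
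$$x_t:=\operatorname*{argmin}_x\sum_y\pi_t(y)d(x,y)^2$$
once and receive $g_t$. The minimizer is unique. It lies in $Y$ because $P_Y$ does not increase the sum.

For a cell $A$, let $u_t(A):=\mathbb E_{y\sim\pi_t}[\mathrm{Log}_{x_t}y\mid y\in A]$. The optimality of $x_t$ gives $u_t(Y)=0$. For each child $A'$ of a cell $A$ at depth $j$, set
$$a_t(A'):=\theta_j\langle g_t,u_t(A)-u_t(A')\rangle,\qquad\theta_j:=\frac{\sqrt{H/T}}{2s\rho_j}.$$
We multiply the weight of $A'$ by the positive number $1+a_t(A')+a_t(A')^2/2$. The output is a uniformly chosen $x_t$ with $0\le t<T$.

**[Part (I)]** Both $u_t(A)$ and $u_t(A')$ lie in the convex hull of $\mathrm{Log}_{x_t}A$, whose diameter is at most $2\rho_j$. By Assumption 3(III),
$$\mathbb E_ta_t(A')^2\le4\theta_j^2s^2\rho_j^2=H/T.$$
Summing over the children of $A$ gives $\sum p_t(A')a_t(A')=0$. Their total weight is therefore multiplied by $1+\frac12\sum p_t(A')a_t(A')^2$.

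For all real $a$, we have $\log(1+a+a^2/2)\ge a-a^2/2$. Indeed, the difference vanishes at $0$, and its derivative $a(1+a/2+a^2/2)/(1+a+a^2/2)$ has the sign of $a$.

Let $Y=A_0\supset\dots\supset A_J$ be the cells containing $x^\star$. With $A'$ ranging over the children of $A_j$, we obtain
$$0\ge\log p_T(A_{j+1})\ge-H+\sum_{t<T}\Big(a_t(A_{j+1})-\frac12a_t(A_{j+1})^2-\frac12\sum_{A'}p_t(A')a_t(A')^2\Big).$$
Taking expectations gives
$$\sum_{t<T}\mathbb E\langle g_t,u_t(A_j)-u_t(A_{j+1})\rangle\le\frac{2H}{\theta_j}=4s\rho_j\sqrt{HT}.$$
We sum over $j<J$. If $y^\star$ is the representative of $A_J$, the result is
$$-\sum_{t<T}\mathbb E\langle g_t,\mathrm{Log}_{x_t}y^\star\rangle\le\frac{16}3s\rho\sqrt{HT}.$$
Assumption 3(III) also gives $\|\mathbb E_tg_t\|\le s$. Replacing $y^\star$ by $x^\star$ thus changes each term by at most $2s\rho_J\le\frac23s\rho\sqrt{H/T}$. Now (2) gives $\sum_{t<T}\mathbb E\delta_t\le6s\rho\sqrt{HT}$.

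**[Part (II)]** Let $R_i:=2^{-i}D$, and define $I\ge0$ by $r_\epsilon<R_I\le2r_\epsilon$. Set $c_0:=x_0$. For $i=0,\dots,I$, run the algorithm on $X\cap B(c_i,R_i)$ with
$$T_i:=\Big\lceil2\cdot10^6\cdot2^{-(I-i)/2}\,\frac{s^2H(r_\epsilon)}{\mu\epsilon}\Big\rceil$$
calls, and let $c_{i+1}$ be its output. We call stage $i$ successful if $f(c_{i+1})-f^\star\le\mu R_i^2/8$. By (2), success implies $x^\star\in B(c_{i+1},R_{i+1})$. Success of stage $I$ gives accuracy $\epsilon$.

Put $\nu:=I-i$. Then $2^\nu r_\epsilon\le R_i\le2^{\nu+1}r_\epsilon$, and Lemma 18 gives $H(R_i)\le2^{\nu+2}H(r_\epsilon)$. Condition on any history in which all earlier stages succeeded. By Part (I) and Markov's inequality, stage $i$ fails with probability at most
$$\frac{48s}{\mu R_i}\sqrt{\frac{H(R_i)}{T_i}}\le\sqrt{\frac{4608}{2\cdot10^6}}\,2^{-\nu/4}\le\frac{2^{-\nu/4}}{20}.$$
These bounds sum to less than $1/3$. Since $2^I\le D/r_\epsilon$ and $s\ge3\mu D$, the number inside each ceiling is at least $1$. Hence, $\sum_iT_i=O(s^2H(r_\epsilon)/(\mu\epsilon))$. ∎

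## Appendix D. Local Entropy

**Lemma 18** *On a Hadamard manifold of dimension $m\ge1$, the following hold.*

*(I) $N(x,r)\ge4^m$.*

*(II) $H$ is nondecreasing.*

*(III) For every integer $j\ge0$, the ball $B(x,r/4+3jr/4)$ is covered by at most $e^{jH(r)}$ balls of radius $r/4$.*

*(IV) $H(ar)\le2aH(r)$ for $a\ge2$.*

**Proof** (I) A maximal separated subset of the tangent ball of radius $r$ is an $r/4$-cover of it. By comparing volumes, it has at least $4^m$ points. The map $\mathrm{Exp}_x$ does not decrease distances.

(II) For $a\ge1$, the map $y\mapsto\mathrm{Exp}_x(a\,\mathrm{Log}_xy)$ sends $B(x,r)$ into $B(x,ar)$. By convexity of the distance between geodesics, it multiplies distances by at least $a$.

(III) The case $j=0$ is trivial. If balls of radius $r/4$ cover $B(x,R)$, then the concentric balls of radius $r$ cover $B(x,R+3r/4)$. Each of these is covered by at most $e^{H(r)}$ balls of radius $r/4$, so induction applies.

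(IV) Apply (III) with $j=\lceil(4a-1)/3\rceil\le2a$ to cover $B(x,ar)$. A ball of radius $r/4$ contains at most one point of a set whose pairwise distances exceed $ar/4\ge r/2$. ∎

**Proof of Proposition 14** Both manifolds are symmetric spaces. If $m$ is the dimension, every ball of radius $R$ has volume
$$v(R)=\int_{u\in\mathbb R^m,\ \|u\|\le R}\ \prod_i\frac{\sinh\alpha_i(u)}{\alpha_i(u)}\,du.$$
In hyperbolic space, the $\alpha_i(u)$ are $m-1$ copies of $k\|u\|$. For positive definite matrices, $u$ is a symmetric matrix with the Frobenius norm and eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The $\alpha$'s are then $(\lambda_i-\lambda_j)/2$ for $i<j$.

Let $h:=\max_{\|u\|=1}\sum_i\alpha_i(u)$. The inequalities
$$\max\Big\{1,\frac{e^\alpha}{1+2\alpha}\Big\}\le\frac{\sinh\alpha}\alpha\le e^\alpha$$
show that $v(R)$ lies between $1$ and $e^{hR}$ times the Euclidean volume. Integrating over a unit ball centered at distance $R-1$ in a maximizing direction shows, in addition, that $R^{-1}\log v(R)\to h$.

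The balls of radius $r/8$ around a separated set are disjoint, so
$$H(r)\le\log\frac{v(9r/8)}{v(r/8)}\le m\log9+\frac98hr.$$
Conversely, Lemma 18(III) gives $v(r/4+3jr/4)\le e^{jH(r)}v(r/4)$. Letting $j\to\infty$ yields $H(r)\ge\frac34hr$. With Lemma 18(I), we conclude that $H(r)\asymp m+hr$.

In hyperbolic space, $h=(m-1)k$. For matrices, $m=p(p+1)/2$ and
$$\sum_{i<j}\frac{\lambda_i-\lambda_j}2=\frac12\sum_i(p+1-2i)\lambda_i.$$
The Cauchy–Schwarz inequality, with equality for $\lambda_i\propto p+1-2i$, gives $h=\sqrt{p(p^2-1)/12}\asymp p^{3/2}$. ∎
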